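\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsfonts}
\usepackage{cite}

\newcommand{\T}{\mathrm{T}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\I}{\boldsymbol{I}}
\newcommand{\rl}{\underline{\rho}}
\newcommand{\ru}{\overline{\rho}}
\newcommand{\gl}{\underline{\sigma}}
\newcommand{\gu}{\overline{\sigma}}
\newcommand{\slo}{\underline{s}}
\newcommand{\shi}{\overline{s}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\done}{\hfill$\blacksquare$}

\begin{document}

\title{A Short Proof of Contraction for Primal-Dual Gradient Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Su, Shi and Sun gave step-size conditions under which the discrete-time primal-dual gradient method contracts a constant Riemannian metric, for strongly convex problems with affine equality or inequality constraints. We give a short proof of both of their theorems. Averaging reduces the parameter of the metric to one. Completing the square once before the update and once after it then reduces contraction to a bound on an ordinary gradient step. No Schur complement or enumeration of active constraints is needed. The argument uses the same metric, and it gives a better rate under weaker step-size conditions.
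\end{abstract}

\section{Introduction}

\IEEEPARstart{L}{et} $f:\R^n\to\R$ be smooth and strongly convex, and let $A\in\R^{p\times n}$ and $b\in\R^p$. We are concerned with the two problems
\begin{subequations}
\begin{align}
\min_{x\in\R^n}\ f(x)\quad&\text{s.t.}\quad Ax=b,\label{EC}\\
\min_{x\in\R^n}\ f(x)\quad&\text{s.t.}\quad Ax\le b.\label{IEC}
\end{align}
\end{subequations}
Let $\mathcal L$ be the Lagrangian of (\ref{EC}) or the augmented Lagrangian of (\ref{IEC}). Primal-Dual Gradient Optimization (PDGO) with step-sizes $\alpha,\beta>0$ iterates the map $T_{\alpha,\beta}:(x,\lambda)\mapsto(x^+,\lambda^+)$ given by
\begin{subequations}\label{PDGO}
\begin{align}
x^+&=x-\alpha\nabla_x\mathcal L(x,\lambda),\\
\lambda^+&=\lambda+\beta\nabla_\lambda\mathcal L(x,\lambda).
\end{align}
\end{subequations}

\subsection*{Background}

Methods of this type go back to Arrow, Hurwicz and Uzawa \cite{ahu}. Since $\mathcal L$ is not strongly concave in $\lambda$, geometric convergence has to come from the coupling between $x$ and $\lambda$. Qu and Li \cite{quli} captured this coupling, in continuous time, by a quadratic Lyapunov function with a cross term. Su, Shi and Sun \cite[Theorems 1 and 2]{sss} treated the iteration (\ref{PDGO}) itself by contraction theory \cite{ls}. They used the metric
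\begin{equation}\label{metric}
M=\begin{bmatrix}\beta c\I&\alpha\beta A^\T\\ \alpha\beta A&\alpha c\I\end{bmatrix},
\end{equation}
where $c\le1$ is an explicit function of the step-sizes and the data, and obtained the rate
\begin{equation}\label{oldrate}
\tau_0=\sqrt{1-\frac{1-c}{c}\,\alpha\beta\gl}.
\end{equation}
Here $\gl$ is a lower bound on the eigenvalues of $AA^\T$.

\subsection*{Literature review}

In \cite{sss}, as in \cite{quli}, the error dynamics are written with a state-dependent matrix, and a block matrix inequality is checked by a Schur complement. For inequality constraints, one block is bounded over the $2^p$ patterns of active constraints. The proof in \cite{sss} then ends by combining sixteen scalar inequalities.

In \cite{as}, Alghunaim and Sayed gave a short proof of linear convergence for equality constraints, using the shifted multiplier $\lambda+\beta(Ax-b)$. This is the argument closest to ours. Their Lyapunov function is, up to scaling, the right side of (\ref{before}) below, and our proof of Theorem 1 for $c=1$ is essentially a rearrangement of their computation. Their squared rate is at best $1-\alpha\beta\lambda_{\min}(AA^\T)$, which does not give (\ref{oldrate}) for $c<1/2$. They do not treat inequality constraints.

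In \cite{dkj,dj}, firm nonexpansiveness of a proximal map serves as a quadratic constraint in the analysis of augmented Lagrangian flows. We use the same property. An Euler discretization of these flows is studied in \cite{dhdj}. In continuous time, contraction is proved in \cite{davydov}, and a common Lyapunov matrix is built by induction over the constraints in \cite{lzn}.

In \cite{dirren}, contraction is proved for proximal and extrapolated primal-dual methods, which are different iterations from (\ref{PDGO}). That work uses the preconditioner of He and Yuan \cite{hy}, which agrees with (\ref{metric}) at $c=1$ up to scaling and the sign of $A$. We know of no earlier proof of \cite[Theorem 2]{sss}, with its metric, step-sizes and rate, other than the original one.

\subsection*{Contribution}

We prove both theorems of \cite{sss} from two observations. First, $c$ is a relaxation parameter, so it suffices to treat $c=1$. Second, for $c=1$ the metric can be written by completing either of two squares, and one PDGO step leads from one form to the other. For inequality constraints, monotonicity of the positive part controls the one extra term that appears.

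As by-products, the factor $1-c$ disappears from (\ref{oldrate}), and the step-size conditions no longer involve the condition number of $A$. Remarks 2 and 3 check that the results of \cite{sss} are included. Remarks 1 and 4 record corrections that their printed statements require.

\subsection*{Outline}

Section \ref{sec:pre} lists the assumptions and two elementary facts. Section \ref{sec:main} states the theorems, Section \ref{sec:ex} works out two examples, and Section \ref{sec:con} sums up. The theorems are proved in the appendices.

\section{Preliminaries}\label{sec:pre}

\subsection{Notational Conventions}

We write $\ip{\cdot}{\cdot}$ and $\|\cdot\|$ for the Euclidean inner product and norm, and $[z]_+$ for the entrywise positive part of $z$. The state is $\xi=(x,\lambda)$, and $\xi^k$ is the $k$-th iterate. Given two states $\xi$ and $\xi'$, the symbol $\Delta q$ denotes the value of a quantity $q$ at $\xi$ minus its value at $\xi'$.

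\subsection{Contraction Theory}

A constant positive definite metric $M$ has Riemannian distance $d(\xi,\xi')=\|\Delta\xi\|_M$, where $\|\xi\|_M^2=\xi^\T M\xi$. We say that a map $T$ \emph{contracts $M$ at rate} $\tau<1$ if
\begin{equation}\label{contr}
\|T(\xi)-T(\xi')\|_M\le\tau\|\xi-\xi'\|_M\quad\text{for all }\xi,\xi'.
\end{equation}
The Jacobian $J$ of $T$ then satisfies $J^\T MJ\le\tau^2M$ wherever it exists, so the contraction region in the sense of \cite{sss} is the whole space. By Banach's fixed point theorem, $T$ has a unique fixed point $\xi^*$, and
\begin{equation}\label{geom}
d(\xi^k,\xi^*)\le\tau^kd(\xi^0,\xi^*).
\end{equation}
The next fact is standard for relaxed fixed point iterations; see \cite{bc} for the general theory.

\textit{Lemma 1:} If $T$ contracts $M$ at rate $\sqrt{1-\varepsilon}$ and $0<c\le1$, then $(1-c)\I+cT$ contracts $M$ at rate $\sqrt{1-c\varepsilon}$.

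\textit{Proof:} The function $\|\cdot\|_M^2$ is convex, and $(1-c)+c(1-\varepsilon)=1-c\varepsilon$. \done

\subsection{Optimization}

\textit{Assumption 1:} The function $f$ is twice differentiable, and $\rl\I\le\nabla^2f(x)\le\ru\I$ for all $x$, where $0<\rl\le\ru$.

\textit{Assumption 2:} We have $\gl\I\le AA^\T\le\gu\I$, where $0<\gl\le\gu$.

\textit{Remark 1:} These are the assumptions used in \cite{sss}. There the second is printed for $A^\T A$, with $A$ of full row rank. Read literally, this forces $A$ to be square and is a special case of Assumption 2. Also, the rate in \cite[Theorem 2]{sss} is printed with the bound $\gl_1$ of the equality constraint matrix. Its proof uses the bound $\gl_2$ of the inequality constraint matrix, as we do.

\textit{Lemma 2:} Under Assumption 1, if $0<\eta\le1/\ru$, then
\[
\|\Delta x-\eta\,\Delta(\nabla f)\|\le(1-\eta\rl)\|\Delta x\|.
\]

\textit{Proof:} The Jacobian of $x\mapsto x-\eta\nabla f(x)$ is symmetric, with eigenvalues in $[0,1-\eta\rl]$. Apply the mean value inequality. \done

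\section{Main Results}\label{sec:main}

For both problems the primal update has the form
\begin{equation}\label{primal}
x^+=x-\alpha\nabla f(x)-\alpha A^\T\pi,
\end{equation}
with a vector $\pi=\pi(x,\lambda)$ specified below. Fix two arbitrary states and rescale their differences:
\[
u=\frac{\Delta x}{\sqrt\alpha},\quad
v=\frac{\Delta\lambda}{\sqrt\beta},\quad
w=\frac{\Delta\pi}{\sqrt\beta},\quad
g=\sqrt\alpha\,\Delta(\nabla f).
\]
Put $V=\|\Delta\xi\|_M^2/(\alpha\beta)$, and let $u^+,v^+,V^+$ be the corresponding quantities after one update. Finally, set
\[
B=\sqrt{\alpha\beta}\,A,\quad
\slo=\alpha\beta\gl,\quad
\shi=\alpha\beta\gu,\quad
h=\alpha\rl.
\]
Then $\slo\I\le BB^\T\le\shi\I$, and (\ref{primal}) gives $u^+=u-g-B^\T w$.

\textit{Lemma 3:} Let $c=1$ and $e=B^\T(w-v^+)$. Then
\begin{subequations}
\begin{align}
V&\ge(1-\shi)\|u\|^2+\|v+Bu\|^2,\label{before}\\
V^+&\le\|u-g-e\|^2+(1-\slo)\|v^+\|^2.\label{after}
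\end{align}
\end{subequations}
If $\shi\le\frac12$, then also $V\ge\frac12\max\{\|u\|^2,\|v\|^2\}$, so $M$ is positive definite.

\textit{Proof:} Complete the square in $V=\|u\|^2+2\ip{v}{Bu}+\|v\|^2$ in two ways:
\begin{align*}
V&=\|v+Bu\|^2+\|u\|^2-\|Bu\|^2\\
&=\|u+B^\T v\|^2+\|v\|^2-\|B^\T v\|^2.
\end{align*}
The first line gives (\ref{before}). The second line, applied to $(u^+,v^+)$, gives (\ref{after}), because $u^++B^\T v^+=u-g-e$. Dropping the first term of each line gives the last claim. \done

\subsection{Equality Constrained Optimization}

For (\ref{EC}) we take $\mathcal L=f(x)+\lambda^\T(Ax-b)$. Then PDGO consists of (\ref{primal}) and
\begin{equation}\label{dualEC}
\pi=\lambda,\qquad\lambda^+=\lambda+\beta(Ax-b).
\end{equation}
Its fixed points are exactly the Karush--Kuhn--Tucker (KKT) pairs of (\ref{EC}).

\textit{Theorem 1:} Under Assumptions 1 and 2, let $c$ be any number with
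\begin{equation}\label{condEC}
\max\Big\{\alpha\ru,\ \frac{2\beta\gu}{\rl}\Big\}\le c\le1.
\end{equation}
Then the matrix $M$ in (\ref{metric}) is positive definite, and the update (\ref{primal}), (\ref{dualEC}) contracts $M$ at rate
\begin{equation}\label{rate}
\tau=\sqrt{1-\frac{\alpha\beta\gl}{c}}.
\end{equation}
The KKT pair $\xi^*=(x^*,\lambda^*)$ exists and is unique, and every trajectory satisfies (\ref{geom}) and
\begin{subequations}\label{comp}
\begin{align}
\|x^k-x^*\|&\le C_1\tau^kd(\xi^0,\xi^*),\\
\|\lambda^k-\lambda^*\|&\le C_2\tau^kd(\xi^0,\xi^*),
\end{align}
\end{subequations}
with $C_1=\sqrt{2/(\beta c)}$ and $C_2=\sqrt{2/(\alpha c)}$.

\textit{Remark 2:} In \cite[Theorem 1]{sss} one has $c=2\max\{\alpha\ru,\beta\gu/\rl\}\le1$. This value satisfies (\ref{condEC}). Hence Theorem 1 applies with the same step-sizes and the same metric, and $\tau<\tau_0$.

\subsection{Inequality Constrained Optimization}

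For (\ref{IEC}) we fix $\gamma>0$ and take the augmented Lagrangian used in \cite{quli,sss}, which can be written as
\[
\mathcal L=f(x)+\frac1{2\gamma}\Big(\big\|[\lambda+\gamma(Ax-b)]_+\big\|^2-\|\lambda\|^2\Big).
\]
Then PDGO consists of (\ref{primal}) and
\begin{equation}\label{dualIEC}
\pi=[\lambda+\gamma(Ax-b)]_+,\qquad
\lambda^+=\lambda+\frac\beta\gamma(\pi-\lambda).
\end{equation}
The equation $\pi=\lambda$ says that $\lambda\ge0$, $Ax\le b$ and $\lambda^\T(Ax-b)=0$. So the fixed points are again the KKT pairs. Since the scalar positive part is nondecreasing and $1$-Lipschitz,
\begin{equation}\label{firm}
\big\|[z]_+-[z']_+\big\|^2\le\ip{[z]_+-[z']_+}{z-z'}.
\end{equation}
The contraction proof uses no other property of $[\cdot]_+$.

\textit{Theorem 2:} Under Assumptions 1 and 2, let $c$ be any number with
\begin{equation}\label{condIEC}
\max\Big\{2\alpha\ru,\ \alpha\gamma\gu,\ \frac{3\beta\gu}{\rl},\ \frac\beta\gamma\Big\}\le c\le1.
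\end{equation}
Then the matrix $M$ in (\ref{metric}) is positive definite, and the update (\ref{primal}), (\ref{dualIEC}) contracts $M$ at the rate (\ref{rate}). The KKT pair of (\ref{IEC}) exists and is unique, and every trajectory satisfies (\ref{geom}) and (\ref{comp}).

\textit{Remark 3:} Let $\kappa=\gu/\gl\ge1$. In \cite[Theorem 2]{sss} one has $\gamma\ge2\beta$ and $c=4\max\{c_1,c_2,c_3,c_4\}\le1$, where
\begin{align*}
c_1&=\max\{\alpha\ru,\alpha\gamma\gu\}\max\{2,\kappa\},\\
c_2&=2\beta\kappa\max\{2,\kappa\},\\
c_3&=(\beta\gu/\rl)\max\{2,\ 2/(\alpha\gamma\gl),\ \kappa/(\alpha\gamma\gl)\},\\
c_4&=2(\beta/\gamma)\kappa^2\max\{\kappa,\alpha\gamma\gu\}.
\end{align*}
The four entries in (\ref{condIEC}) are at most $4c_1$, $4c_1$, $4c_3$ and $4c_4$, in that order. Hence Theorem 2 applies with the same step-sizes and the same metric, and $\tau<\tau_0$.

The weaker conditions also permit faster rates. Those of \cite{sss} imply $c\ge c^3\ge64c_1^2c_3\ge64\kappa^5\alpha\beta\gl\,\ru/\rl$, and so $1-\tau_0^2\le\rl/(64\kappa^5\ru)$. Theorem 2 allows $c=1$, $\alpha=1/(2\ru)$, $\beta=\rl/(3\gu)$ and $\gamma=2\ru/\gu$, for which $1-\tau^2=\rl/(6\kappa\ru)$.

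\textit{Remark 4:} In \cite{sss}, the bounds (\ref{comp}) are printed with only the initial error of the same variable on the right, as in $d(x^k,x^*)\le C_1\tau_0^kd(x^0,x^*)$. This cannot hold literally. Take $f(x)=x^2/2$, $A=1$, $b=0$ and $\xi^0=(0,1)$. In both problems $x^0=x^*=0$, whereas $x^1=-\alpha\ne0$. The joint initial error is therefore needed. What the proofs in \cite{sss} address is the joint estimate (\ref{geom}) with rate $\tau_0$, and Theorems 1 and 2 contain it.

\section{Numerical Examples}\label{sec:ex}

Let $f(x)=x^2/2$, $A=1$, $b=0$ and $c=1$. Then $\rl=\ru=\gl=\gu=1$ and $\xi^*=0$, and everything can be computed exactly. The examples show that the factor (\ref{rate}) in (\ref{contr}) can be attained.

\subsection{Equality Constrained Optimization}

Take $\alpha=\beta=\frac12$, so that $\tau^2=\frac34$ while $\tau_0=1$. The update is $x^+=\frac12(x-\lambda)$, $\lambda^+=\lambda+\frac12x$. The form $Q=2\|\xi\|_M^2=x^2+x\lambda+\lambda^2$ satisfies $Q^+=\frac34Q$ at every state.

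\subsection{Inequality Constrained Optimization}

Take $\alpha=\frac12$, $\beta=\frac13$ and $\gamma=2$, so that $\tau^2=\frac56$. These values are not covered by \cite{sss}. Let $Q=6\|\xi\|_M^2=2x^2+2x\lambda+3\lambda^2$. The successor state is $(-\frac12(x+\lambda),\lambda+\frac13x)$ if $\lambda+2x\ge0$, and $(\frac12x,\frac56\lambda)$ otherwise. Hence
\[
\tfrac56Q-Q^+=
\begin{cases}
\frac76x^2,&\lambda+2x\ge0,\\[2pt]
\frac34x^2+\frac5{12}(x+\lambda)^2,&\lambda+2x<0.
\end{cases}
\]
This is nonnegative, and it vanishes at $\xi=(0,1)$.

\section{Conclusion}\label{sec:con}

Both contraction theorems of \cite{sss} follow from averaging, two completed squares and the contraction of a gradient step. Inequality constraints enter only through (\ref{firm}), so the contraction in Theorem 2 persists when $[\cdot]_+$ is replaced by any firmly nonexpansive map. For example, the projection onto $\R^{p_1}\times[0,\infty)^{p_2}$ handles $p_1$ equalities and $p_2$ inequalities together, provided the stacked constraint matrix satisfies Assumption 2.

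\appendices

\section{Proof of Theorem 1}

\emph{The case $c=1$.} Condition (\ref{condEC}) gives $2\shi\le h\le\alpha\ru\le1$. By (\ref{dualEC}), $w=v$ and $v^+=v+Bu$, so $e=-B^\T Bu$. Lemma 2 with $\eta=\alpha$ yields
\[
\|u-g-e\|\le(1-h+\shi)\|u\|\le(1-\shi)\|u\|.
\]
By Lemma 3, $M$ is positive definite and
\[
V^+\le(1-\shi)^2\|u\|^2+(1-\slo)\|v+Bu\|^2\le(1-\slo)V.
\]

\emph{General $c$.} The step-sizes $\alpha/c$ and $\beta/c$ satisfy the hypothesis with $1$ in place of $c$, and the corresponding metric is $M/c^2$. By the first case, $T_{\alpha/c,\beta/c}$ contracts $M$ at rate $\sqrt{1-\alpha\beta\gl/c^2}$. By (\ref{PDGO}),
\[
T_{\alpha,\beta}=(1-c)\I+c\,T_{\alpha/c,\beta/c},
\]
so Lemma 1 gives the rate (\ref{rate}). This yields the unique fixed point and (\ref{geom}). The last claim of Lemma 3, for the step-sizes $\alpha/c$ and $\beta/c$, reads
\[
\|\Delta\xi\|_M^2\ge\tfrac c2\max\{\beta\|\Delta x\|^2,\alpha\|\Delta\lambda\|^2\},
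\]
which turns (\ref{geom}) into (\ref{comp}). \done

\section{Proof of Theorem 2}

\emph{The case $c=1$.} Put $t=\gamma/\beta$. Condition (\ref{condIEC}) gives
\[
t\ge1,\qquad t\shi\le1,\qquad3\shi\le h\le\alpha\ru\le\tfrac12.
\]
In particular, $M$ is positive definite by Lemma 3. We compare both $V$ and $V^+$ with
\[
N=\tfrac12\|u\|^2+\tfrac12\|u-2e\|^2=\|u\|^2-2\ip{e}{u}+2\|e\|^2.
\]

First we bound $V$ from below. Let $r=v^+-v$. By (\ref{dualIEC}), $w=v+tr$, so $w-v^+=(t-1)r$ and
\[
\|e\|^2\le\shi(t-1)^2\|r\|^2\le(t-1)\|r\|^2.
\]
The argument $z=\lambda+\gamma(Ax-b)$ of $[\cdot]_+$ has $\Delta z/\sqrt\beta=v+tBu$. Thus (\ref{firm}) reads $\ip{w}{v+tBu-w}\ge0$, that is, $\ip{w}{Bu-r}\ge0$. Since $v+Bu=v^++(Bu-r)$,
\begin{align*}
\|v+Bu\|^2-\|v^+\|^2
&\ge2\ip{v^+}{Bu-r}\\
&\ge2\ip{v^+-w}{Bu-r}\\
&=-2\ip{e}{u}+2(t-1)\|r\|^2\\
&\ge N-\|u\|^2.
\end{align*}
Inserting this in (\ref{before}) and using $\|u\|^2\le2N$, we get
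\begin{equation}\label{lower}
V\ge(1-2\shi)N+\|v^+\|^2.
\end{equation}

Next we bound $V^+$ from above. The vector $u-g-e$ is the midpoint of $u-2g$ and $u-2e$. Lemma 2 with $\eta=2\alpha$, the Cauchy--Schwarz inequality and $h\le\frac12$ give
\begin{align*}
\|u-g-e\|^2
&\le\tfrac14\big((1-2h)\|u\|+\|u-2e\|\big)^2\\
&\le\tfrac12\big((1-2h)^2+1\big)N\le(1-h)N.
\end{align*}
Since $1-h\le1-3\shi\le(1-\slo)(1-2\shi)$, the bounds (\ref{after}) and (\ref{lower}) yield
\[
V^+\le(1-\slo)\big((1-2\shi)N+\|v^+\|^2\big)\le(1-\slo)V.
\]

\emph{General $c$.} Keep $\gamma$, and hence $\mathcal L$, fixed. Replacing $(\alpha,\beta)$ by $(\alpha/c,\beta/c)$ divides each entry of the maximum in (\ref{condIEC}) by $c$. The second part of Appendix A therefore applies unchanged. \done

\end{document}
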